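# Sharp parametric regularity and approximation rates for symmetric stochastic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of an obstacle problem is a Lipschitz function of the data and is in general not differentiable. We show that it nevertheless inherits from the data parametric Sobolev regularity of every order $1<\sigma<3/2$, measured in the energy norm, and that this fails for $\sigma=3/2$. The operators must be symmetric, T-monotone, uniformly bounded and coercive, and of class $C^2$ in the parameter. The obstacle must vary by elements of the energy space. Nothing is assumed about the contact set or the spatial smoothness of the data. For $s$ uniformly distributed parameters, the mean square error of the best rank-$r$ approximation is $O(r^{-\sigma/s})$. For a Gaussian parameter in a separable Banach space and $C^2$ data of polynomial growth, the error of the polynomial chaos expansion of degree $n$ is $O(n^{-\sigma/2})$. The limiting exponents $3/(2s)$ and $3/4$ cannot be improved. As a by-product, the solution of the scalar Signorini problem on a smooth domain with an $H^1$ load lies in $H^{5/2-\varepsilon}$ in every dimension.

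**Mathematics Subject Classification (2020).** Primary 49J40, 35J86, 35R60; Secondary 41A46, 46E35.

**Keywords.** Stochastic obstacle problem, variational inequalities, parametric regularity, polynomial chaos, low-rank approximation, Signorini problem.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and open, and consider the parametric obstacle problem

$$\text{Find } y\in K_{\psi_\xi},\quad \langle L_\xi y-b_\xi,z-y\rangle\ge0\quad\text{for all } z\in K_{\psi_\xi}. \tag{VI$_\xi$}$$

Here $K_\psi:=\{z\in H_0^1(\Omega):z\ge\psi\text{ quasi-everywhere}\}$, the operator $L_\xi$ is coercive and T-monotone, and $b_\xi\in H^{-1}(\Omega)$. The parameter $\xi$ ranges over a probability space $\Xi$, and $\mathbf y(\xi)$ denotes the solution. In optimal control under uncertainty, the load also depends on a control $u$, and one solves

$$\min_{u\in U_{\rm ad}}\ \mathbb E\,[J_\xi(\mathbf y(\xi))]+\tfrac\alpha2\|u\|_U^2. \tag{P}$$

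Hertlein, Rauls, M. Ulbrich and S. Ulbrich [13] treat (P) by a bundle method that tolerates inexact function values; risk-averse variants are studied in [2]. Any such method has to approximate the random field $\mathbf y$. Polynomial chaos and stochastic Galerkin methods [10, 22], reduced bases [12] and low-rank tensors [11] have been used for parametric variational inequalities. Their accuracy depends on the smoothness of $\xi\mapsto\mathbf y(\xi)$.

For linear equations with analytic parameter dependence, this map is analytic [9]. For (VI$_\xi$), the general information available in the energy norm is of first order. Lipschitz continuity and almost everywhere differentiability are shown in [13, Lemmas 7.6 and 7.8]; see also [1] for the obstacle problem in the context of Gaussian Sobolev spaces. Finer expansions are known when the free boundary is smooth and nondegenerate [20], which is hard to guarantee for all realizations and all controls.

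We determine how much Sobolev regularity survives without such hypotheses. We assume that the $L_\xi$ are symmetric, uniformly bounded and uniformly coercive. We also assume that $\psi_\xi=\psi+\varphi_\xi$ with a fixed obstacle $\psi$ and $\varphi_\xi\in H^1_0(\Omega)$. If $\Xi=(0,1)^s$ and $\xi\mapsto L_\xi$ is of class $C^2$ near $\bar\Xi$, we prove

$$\mathbf b\in H^\sigma(\Xi,H^{-1}(\Omega)),\ \ \boldsymbol\varphi\in H^\sigma(\Xi,H_0^1(\Omega))\quad\Longrightarrow\quad \mathbf y\in H^\sigma(\Xi,H_0^1(\Omega)) \tag{1.1}$$

for $1<\sigma<3/2$. Thin obstacles and measurable coefficients are allowed. The implication is false for $\sigma=3/2$, even for affine data.

An analogous result holds for a Gaussian measure on a separable Banach space, the setting used in [13]. It requires either a deterministic operator or $C^2$ data of polynomial growth. Compared with Lipschitz continuity, these results raise the exponent for polynomial chaos from $1/2$ to any number below $3/4$. They raise the exponent for mean square low-rank approximation from $1/s$ to any number below $3/(2s)$. Both limits are optimal in the class considered.

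The closest earlier result we know is the theorem of Bourdaud and Meyer [5] and Oswald [17] that $v\mapsto v^+$ is bounded on $H^\sigma(\mathbb R^s)$ for $0\le\sigma<3/2$. This is (1.1) for an obstacle problem with a single degree of freedom. For parabolic variational inequalities, Savaré [19] obtained time regularity of the same order in the norm of the pivot space. We are not aware of an earlier result of order $\sigma>1$ in the energy norm for general elliptic obstacle problems.

The parameter may also describe a deformation of the domain. This yields $H^{5/2-\varepsilon}$ regularity for the scalar Signorini problem on smooth domains with $H^1$ loads, complementing the classical $H^2$ and $C^{1,1/2}$ results [6, 3]; see [15] for the planar case.

The proof has two main ingredients. The first is an inequality for three equally spaced loads, which bounds a squared second difference of the solution by the increment of a functional of its slope. One may subtract from the slope any function that vanishes on the contact set. The second ingredient constructs such functions, close to the slopes, by a tree of minimum and maximum operations as in a sorting network. An iteration over scales in the manner of Campanato [7] combines the two.

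Section 2 contains the three-point inequality and Section 3 the tree construction. Section 4 proves the regularity theorem for one parameter and applies it to the Signorini problem. Section 5 treats the stochastic problem, and Section 6 gives the approximation rates and their optimality.

## 2. A three-point inequality for the obstacle problem

### 2.1. Setting

We write $\wedge$ and $\vee$ for the pointwise minimum and maximum, and $v^\pm:=(\pm v)\vee0$.

**Assumption 2.1.** The space $Y$ is a closed subspace of $H^1(\Omega)$ with $v^+\in Y$ for all $v\in Y$. The set $K\subset Y$ is nonempty, closed and convex, and
$$y\wedge z\in K,\qquad y+v^+\in K\qquad\text{for all } y,z\in K,\ v\in Y.$$

This assumption is in force throughout. It covers $Y=H^1_0(\Omega)$ with $K=K_\psi\ne\emptyset$, as well as boundary obstacles.

The norm of $Y$ is $\|v\|=\|\mathrm Dv\|_{L^2(\Omega)}$ with $\mathrm Dv:=(v,\nabla v)$, and $\|\cdot\|_*$ is the dual norm. Almost everywhere, the pair $(\mathrm D(v\wedge w),\mathrm D(v\vee w))$ is a permutation of $(\mathrm Dv,\mathrm Dw)$. Hence

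$$\|v\wedge w\|^2+\|v\vee w\|^2\le\|v\|^2+\|w\|^2, \tag{2.1}$$

$$|\mathrm D(v\wedge w)|\vee|\mathrm D(v\vee w)|\le|\mathrm Dv|\vee|\mathrm Dw|\quad\text{a.e.} \tag{2.2}$$

For $\Lambda\ge1$, let $\mathcal L_\Lambda$ be the set of symmetric $L\in\mathcal L(Y,Y^*)$ such that
$$\Lambda^{-1}\|v\|^2\le\|v\|_L^2:=\langle Lv,v\rangle\le\Lambda\|v\|^2,\qquad \langle Lv^+,v^-\rangle\le0\qquad\text{for all }v\in Y .$$
The last condition follows from T-monotonicity as defined in [13], applied to $v^+-tv^-$ with $t\to\infty$. It says that

$$\langle Lv,w\rangle\le0\quad\text{whenever } v\wedge w=0. \tag{2.3}$$

For $L\in\mathcal L_\Lambda$ and $b\in Y^*$, let $S_L(b)$ be the unique $y\in K$ with $\langle Ly-b,z-y\rangle\ge0$ for all $z\in K$. The map $S_L$ is Lipschitz with constant $\Lambda$.

**Lemma 2.2.** *Let $L,\tilde L\in\mathcal L_\Lambda$, $y=S_L(b)$ and $\lambda=Ly-b$.*

1. *We have $\langle\lambda,v\rangle\ge0$ for $0\le v\in Y$, and $\langle\lambda,(y-z)^+\rangle=0$ for $z\in K$.*
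2. *We have $y=S_{\tilde L}(b-(L-\tilde L)y)$ and $\|y\|\le\Lambda\|b\|_*+(1+\Lambda^2)\operatorname{dist}(0,K)$.*

*Proof.* For part 1, test with $y+v$ and with $y\wedge z=y-(y-z)^+$. The identity in part 2 holds because both problems have the same residual $\lambda$ at $y$. The bound follows from Lipschitz continuity and $S_L(Lz)=z$ for $z\in K$. □

### 2.2. Equally spaced loads

Define $\Theta_L(v):=\|v^+\|_L^2-\|v^-\|_L^2$. By (2.3), $|\Theta_L(v)|\le\|v\|_L^2$.

**Lemma 2.3.** *Let $L\in\mathcal L_\Lambda$, $h>0$ and $b_{-1}-2b_0+b_1=0$. Set $y_i=S_L(b_i)$, $\lambda_i=Ly_i-b_i$ and*
$$p=(y_0-y_{-1})/h,\qquad p'=(y_1-y_0)/h .$$
*Then every $z\in Y$ with $\langle\lambda_0,|z|\rangle=0$ satisfies*

$$\|p'-p\|_L^2\le2\big(\Theta_L(p'-z)-\Theta_L(p-z)\big). \tag{2.4}$$

*Proof.* Since $hL(p'-p)=\lambda_{-1}-2\lambda_0+\lambda_1$ and $\lambda_{\pm1}\ge0$, we have

$$\langle L(p'-p),v\rangle\ge0\quad\text{for all } v\ge0\text{ with }\langle\lambda_0,v\rangle=0. \tag{2.5}$$

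By Lemma 2.2, the function $v=(p'-p)^-=\frac2h\big(y_0-\frac12(y_{-1}+y_1)\big)^+$ is admissible in (2.5). Together with (2.3), this gives $\|v\|_L^2\le0$. Thus $p\le p'$, which is the known pointwise convexity of $S_L$, cf. [8, Lemma 3.3].

Put $f=p-z$ and $g=p'-z$. Then $p'-p=v_1+v_2$, where
$$v_1:=g^+-f^+\ge0,\qquad v_2:=f^--g^-\ge0 .$$
We have $f^+\le p^++|z|$ and $g^-\le(p')^-+|z|$. By Lemma 2.2, $\lambda_0$ annihilates $p^+$ and $(p')^-$. Hence $f^+$ and $g^-$ are admissible in (2.5).

Moreover, $v_2\wedge f^+=0$ and $v_1\wedge g^-=0$. Therefore (2.3) and (2.5) give
$$\langle Lv_1,f^+\rangle\ge0,\qquad \langle Lv_2,g^-\rangle\ge0.$$
Expanding $g^+=f^++v_1$ and $f^-=g^-+v_2$, we find
$$\|v_1\|_L^2\le\|g^+\|_L^2-\|f^+\|_L^2,\qquad \|v_2\|_L^2\le\|f^-\|_L^2-\|g^-\|_L^2 .$$
Now use $\|p'-p\|_L^2\le2\|v_1\|_L^2+2\|v_2\|_L^2$. □

**Remark 2.4.** Along a line $y(t)=S_L(b+te)$, inequality (2.4) with $z=0$ telescopes and yields
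$$\int_{\mathbb R}\|y(t+h)-2y(t)+y(t-h)\|^2\,dt\le C(\Lambda)\,h^3\|e\|_*^2 .$$
This explains the exponent $3/2$. The argument does not extend directly to curves, because the positive part is not Lipschitz in $H^1$. We therefore use the freedom to choose $z$.

## 3. Approximate slopes that vanish on the contact sets

### 3.1. Dyadic notation

Fix integers $n\ge0$ and $m\ge n+2$, and set
$$\ell=2^{-n},\qquad h=2^{-m},\qquad N=\ell/h,\qquad G=h\mathbb Z\cap[0,1].$$
Let $\mathcal D_k$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-k}$. The parent of $I$ is $\hat I$, and its left and right halves are $I_-$ and $I_+$.

For $Q\in\mathcal D_n$, let $Q^\circ$ consist of the points of $G$ in the closed middle half of $Q$. For a longer dyadic interval $B$, let $B^\circ$ be the union of the sets $Q^\circ$ with $Q\subset B$.

Given $y:G\to Y$ and $I=[t,t']\in\mathcal D_k$, $k\le m$, define the slope $p_I:=(y(t')-y(t))/(t'-t)$. For $k\ge1$ put
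$$e_I:=p_I-p_{\hat I},\qquad q_k(y):=\Big(\sum_{I\in\mathcal D_k}\|e_I\|^2\Big)^{1/2}.$$
Finally, let $\mu_j:=\min\{1,2^{j/2}\}$ for $j\in\mathbb Z$.

### 3.2. The construction

**Proposition 3.1.** *Let $y:G\to Y$ satisfy $y(0)=y(1)$, and let $\underline y:=\min_{t\in G}y(t)$ be the pointwise minimum. There are $z_Q\in Y$, $Q\in\mathcal D_n$, such that*

$$|z_Q|\le\rho_t:=\tfrac2\ell\,(y(t)-\underline y)\quad\text{for all }t\in Q^\circ, \tag{3.1}$$

$$\Big(\frac1N\sum_{Q\in\mathcal D_n}\ \sum_{I\in\mathcal D_m,\,I\subset Q}\|p_I-z_Q\|^2\Big)^{1/2}\le7\sum_{k=1}^m\mu_{n-k}\,q_k(y). \tag{3.2}$$

*Proof.* For $B\in\mathcal D_j$ with $j<n$, define
$$w_B:=\max_{t\in B_-^\circ}\ \min_{t'\in B_+^\circ}\ \frac{y(t')-y(t)}{t'-t}\ \in Y.$$
Starting from $z_{[0,1]}:=0$, set
$$z_{B_-}:=z_B\wedge w_B,\qquad z_{B_+}:=z_B\vee w_B .$$

*Step 1: the pointwise bound.* In the definition of $w_B$ we have $t'-t\ge\ell/2$. Hence $w_B\ge-\rho_t$ for $t\in B_-^\circ$, and $w_B\le\rho_{t'}$ for $t'\in B_+^\circ$. By induction down the tree, $|z_B|\le\rho_t$ for all $t\in B^\circ$. This proves (3.1).

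*Step 2: reduction to the functions $w_B$.* Let
$$X_j^2:=\sum_{B\in\mathcal D_j}\|z_B-p_B\|^2,\qquad W_j^2:=\sum_{B\in\mathcal D_j}\|w_B-p_B\|^2 .$$
Then $X_0=0$, since $y(0)=y(1)$. Apply (2.1) to $z_B-p_B$ and $w_B-p_B$, and use the triangle inequality. This gives
$$X_{j+1}\le(X_j^2+W_j^2)^{1/2}+q_{j+1}(y).$$
By induction,

$$X_n\le\Big(\sum_{j<n}W_j^2\Big)^{1/2}+\sum_{k=1}^nq_k(y). \tag{3.3}$$

*Step 3: the estimate for $w_B$.* Let $B\in\mathcal D_j$, $j<n$, have midpoint $c=c_B$. Let $\phi_k$ be the difference between the piecewise linear interpolants of $y$ on the grids $2^{-k}\mathbb Z$ and $2^{1-k}\mathbb Z$. It vanishes on $2^{1-k}\mathbb Z$ and has slope $e_I$ on each $I\in\mathcal D_k$. For $t\in B^\circ$,
$$\frac{y(t)-y(c)}{t-c}-p_B=\sum_{k=j+1}^m\frac{\phi_k(t)-\phi_k(c)}{t-c}.$$

Choose $I\in\mathcal D_k$ with $t\in I\subset B$. We claim that
$$\phi_k(t)-\phi_k(c)=\vartheta e_I\quad\text{with}\quad|\vartheta|\le\min\{|t-c|,2^{-k}\}.$$
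For $k=j+1$ this holds because $c\in I$. For $k>j+1$ we have $c\in2^{1-k}\mathbb Z$, so $\phi_k(c)=0$ and we may take $|\vartheta|=\operatorname{dist}(t,2^{1-k}\mathbb Z)$.

Since $|t-c|\ge\ell/4$, it follows that
$$\frac{|\vartheta|}{|t-c|}\le a(I,B):=\frac{2^{-k}}{\max\{2^{-k},\ \ell/4,\ \operatorname{dist}(c_B,I)\}}.$$
Each quotient in the definition of $w_B$ is a convex combination of two quotients based at $c$. Repeated use of (2.2) therefore gives, almost everywhere,
$$|\mathrm D(w_B-p_B)|\le\sum_{k=j+1}^m\Big(\sum_{I\in\mathcal D_k,\,I\subset B}a(I,B)^2\,|\mathrm De_I|^2\Big)^{1/2}.$$

Now fix $I\in\mathcal D_k$ and let $\tau=\max\{2^{-k},\ell\}$. The intervals $B\supset I$ of level $j<\min\{k,n\}$ have distinct midpoints, all in $\tau\mathbb Z$. Moreover, $I$ lies in a single cell of this grid. Thus
$$\sum_Ba(I,B)^2\le\frac{4^{-k}}{\tau^2}\cdot2\Big(16+\sum_{i\ge1}i^{-2}\Big)\le36\min\{1,2^{n-k}\}^2 .$$
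Minkowski's inequality, applied to the sum over $k$, yields

$$\Big(\sum_{j<n}W_j^2\Big)^{1/2}\le6\sum_{k=1}^m\min\{1,2^{n-k}\}\,q_k(y). \tag{3.4}$$

*Step 4: the fine slopes.* For $I\in\mathcal D_m$ with $I\subset Q$, the difference $p_I-p_Q$ is the sum of the $e_{I'}$ over the dyadic intervals $I\subset I'\subsetneq Q$. Each $I'\in\mathcal D_k$ contains $2^{m-k}$ intervals of $\mathcal D_m$. So the left side of (3.2) is at most
$$X_n+\sum_{k=n+1}^m2^{(n-k)/2}q_k(y).$$
Combining this with (3.3) and (3.4) proves (3.2). □

## 4. Regularity along curves of data

### 4.1. Sobolev norms and second differences

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $v\in L^2(\mathbb T,X)$ take values in a Hilbert space $X$. With its Fourier coefficients $\hat v_j$, set
$$|v|_\sigma^2:=\sum_{j\in\mathbb Z}|j|^{2\sigma}\|\hat v_j\|_X^2 .$$
We write
$$\delta_hv(t):=v(t+h)-2v(t)+v(t-h),\qquad \omega_k(v):=2^{3k/2}\|\delta_{2^{-k}}v\|_{L^2(\mathbb T,X)} .$$
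For $0<\sigma<2$, with constants depending only on $\sigma$,

$$\sum_{k\ge1}2^{k(2\sigma-3)}\omega_k(v)^2=16\sum_j\|\hat v_j\|_X^2\sum_{k\ge1}4^{k\sigma}\sin^4(\pi j2^{-k})\ \simeq\ |v|_\sigma^2. \tag{4.1}$$

The upper bound uses $|\sin x|\le\min\{1,|x|\}$. The lower bound uses the term with $2|j|\le2^k<4|j|$.

**Assumption 4.1.** Let $1<\sigma<3/2$ and $b\in H^\sigma(\mathbb T,Y^*)$. Let $L\in C^2(\mathbb T,\mathcal L(Y,Y^*))$ take values in $\mathcal L_\Lambda$, with $\|L'(t)\|\le M$ and $\|L''(t)\|\le M$ for all $t$.

We use the continuous representative of $b$ and put
$$y(t):=S_{L(t)}(b(t)),\qquad R:=|b|_\sigma+M\|y\|_{L^2}.$$
By Lemma 2.2, $y$ is bounded and
$$\|y(t+h)-y(t)\|\le\Lambda\big(\|b(t+h)-b(t)\|_*+M|h|\,\|y(t)\|\big).$$
Consequently, $y$ is continuous and

$$\|y(\cdot+h)-y\|_{L^2}\le2\pi\Lambda R\,|h|. \tag{4.2}$$

### 4.2. A recursion over scales

Below, $C_\kappa$ denotes constants that depend only on $\kappa$ and $\Lambda$. It is essential that the first constant in (4.3) does not depend on $\kappa$.

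**Lemma 4.2.** *Under Assumption 4.1, for all integers $m\ge\kappa\ge2$,*

$$\omega_m(y)\le20\Lambda\sum_{k=1}^m\mu_{m-\kappa-k}\,\omega_k(y)+C_\kappa\big(\omega_m(b)+2^{-m/2}(1+M)R\big). \tag{4.3}$$

*Proof.* We use the notation of Section 3 with $n=m-\kappa$, so that $N=2^\kappa$.

*Step 1: a comparison problem.* For $Q\in\mathcal D_n$, let $L_Q$ be the value of $L$ at the left endpoint of $Q$. Set
$$f_Q(t):=b(t)-(L(t)-L_Q)y(t).$$
Then $y=S_{L_Q}(f_Q)$ on $Q$ by Lemma 2.2. Let $\tilde f_Q$ be the affine function that agrees with $f_Q$ at the endpoints of $Q$, and define $\tilde y:=S_{L_Q}(\tilde f_Q)$ on $Q$. This function equals $y$ at the endpoints. We thus obtain a well-defined map $\tilde y:G\to K$ with $\tilde y(0)=\tilde y(1)$.

*Step 2: the estimate for $\tilde y$.* Apply Proposition 3.1 to $\tilde y$. The pointwise minimum of $\tilde y$ over $G$ belongs to $K$. Hence (3.1) and Lemma 2.2 show that
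$$\langle L_Q\tilde y(t)-\tilde f_Q(t),|z_Q|\rangle=0\quad\text{for all }t\in Q^\circ.$$
So Lemma 2.3 applies with $z=z_Q$ at every point of $Q^\circ$.

Let $t_0<\dots<t_N$ be the grid points of $Q$, and put
$$\tilde p_i=\frac{\tilde y(t_i)-\tilde y(t_{i-1})}h,\qquad \Theta_i=\Theta_{L_Q}(\tilde p_i-z_Q),\qquad \chi(t_i)=\Big(1-\Big|\frac{4i}N-2\Big|\Big)^+ .$$
The weights $\chi(t_i)$ vanish outside $Q^\circ$ and sum to $N/4$. Neighboring weights differ by at most $4/N$. Inequality (2.4) and summation by parts give
$$\sum_{i=1}^{N-1}\chi(t_i)\|\tilde p_{i+1}-\tilde p_i\|^2\le2\Lambda\sum_{i=1}^N\big(\chi(t_{i-1})-\chi(t_i)\big)\Theta_i\le\frac{8\Lambda^2}N\sum_{i=1}^N\|\tilde p_i-z_Q\|^2 .$$
Introduce the seminorm
$$\mathcal N(v):=h^{-1}\Big(\sum_{t\in G\cap(0,1)}\chi(t)\|\delta_hv(t)\|^2\Big)^{1/2}.$$
Summing over $Q$, and using (3.2) and $7\sqrt8<20$, we obtain

$$\mathcal N(\tilde y)\le20\Lambda\sum_{k=1}^m\mu_{n-k}\,q_k(\tilde y). \tag{4.4}$$

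*Step 3: the comparison error.* Let $\varepsilon^2:=h^{-2}\sum_{t\in G}\|y(t)-\tilde y(t)\|^2$. For the increments of any function $v$ on $G$,

$$e_I=\pm2^{k-1}\delta_{2^{-k}}v(c),\qquad I\in\mathcal D_k,\quad c\text{ the midpoint of }\hat I. \tag{4.5}$$

Hence $q_k(y-\tilde y)\le3\varepsilon$ for $n<k\le m$, while $q_k(y-\tilde y)=0$ for $k\le n$. Also $\mathcal N(y-\tilde y)\le4\varepsilon$. Thus (4.4) implies

$$\mathcal N(y)\le20\Lambda\sum_{k=1}^m\mu_{n-k}\,q_k(y)+C_\kappa\varepsilon. \tag{4.6}$$

The function $f_Q-\tilde f_Q$ vanishes at $t_0$ and $t_N$ and has the same second differences as $f_Q$. Therefore
$$\|y(t_i)-\tilde y(t_i)\|\le\Lambda N\sum_{j=1}^{N-1}\|\delta_hf_Q(t_j)\|_* .$$
At an interior grid point $t$ of $Q$,
$$\delta_hf_Q(t)=\delta_hb(t)-(\delta_hL(t))\,y(t)-\sum_\pm\big(L(t\pm h)-L_Q\big)\big(y(t\pm h)-y(t)\big).$$
The norm of this expression is at most
$$E(t):=\|\delta_hb(t)\|_*+Mh^2\|y(t)\|+MNh\sum_\pm\|y(t\pm h)-y(t)\| .$$
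So in (4.6) we may replace $\varepsilon$ by $h^{-1}\big(\sum_{t\in G\cap(0,1)}E(t)^2\big)^{1/2}$.

*Step 4: averaging over the grid position.* Apply the resulting inequality to the translated data $L(\cdot+\theta)$ and $b(\cdot+\theta)$, and take the $L^2(\mathbb T)$ norm in $\theta$. Since $\sum_{t\in G}\chi(t)=2^m/4$, the left side becomes $\omega_m(y)/2$. By (4.5), $q_k(y)$ becomes $\omega_k(y)/2$. By (4.2), the error term is at most
$$C_\kappa h^{-3/2}\|E\|_{L^2}\le C_\kappa\big(\omega_m(b)+h^{1/2}(1+M)R\big).$$
This proves (4.3). □

### 4.3. The regularity theorem

**Theorem 4.3.** *Under Assumptions 2.1 and 4.1, the function $y(t)=S_{L(t)}(b(t))$ belongs to $H^\sigma(\mathbb T,Y)$, and*
$$|y|_\sigma\le C\,(1+M)\big(|b|_\sigma+M\|y\|_{L^2(\mathbb T,Y)}\big).$$
*The constant $C$ depends only on $\sigma$ and $\Lambda$. In particular, for a fixed operator $L\in\mathcal L_\Lambda$,*
$$|S_L\circ b|_\sigma\le C\,|b|_\sigma .$$

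*Proof.* Let $\beta=3/2-\sigma$, $x_k=2^{-k\beta}\omega_k(y)$ and $\gamma_j=2^{-j\beta}\mu_j$. Since $0<\beta<1/2$, the sum $\Gamma:=\sum_{j\in\mathbb Z}\gamma_j$ is finite. Fix $\kappa\ge2$ with $20\Lambda\,2^{-\kappa\beta}\,\Gamma\le1/2$.

For $m\ge\kappa$, Lemma 4.2 gives
$$x_m\le20\Lambda\,2^{-\kappa\beta}\sum_{k=1}^m\gamma_{m-\kappa-k}\,x_k+C_\kappa\big(2^{-m\beta}\omega_m(b)+2^{-m/2}(1+M)R\big).$$
For $m<\kappa$, (4.2) gives $x_m\le C_\kappa R$. Young's inequality for convolutions and (4.1) now yield, for every finite $m_0$,
$$\Big(\sum_{m\le m_0}x_m^2\Big)^{1/2}\le\frac12\Big(\sum_{m\le m_0}x_m^2\Big)^{1/2}+C(1+M)R .$$
Absorb the first term on the right, let $m_0\to\infty$, and apply (4.1) to $y$. □

**Remark 4.4.**

1. The constant is independent of $\Omega$, $d$ and $K$.
2. The proof uses the structure of the norm of $Y$ only through (2.1) and (2.2). Both also hold when $\mathrm Dv$ consists of weighted values $v(x)$ and weighted differences $v(x)-v(x')$. The theorem therefore extends to fractional energies of order in $(0,1)$ and to energies on weighted graphs.
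3. The symmetry of $L$ enters in Lemma 2.3. We make no claim for nonsymmetric operators or bilateral constraints.

### 4.4. An application to the Signorini problem

**Corollary 4.5.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded with $C^\infty$ boundary, and let $f\in H^1(\Omega)$. Let $y$ minimize $\frac12\|v\|^2_{H^1(\Omega)}-\int_\Omega fv\,dx$ over*
$$K=\{v\in H^1(\Omega):v\ge0\text{ on }\partial\Omega\}.$$
*Then $y\in H^{1+\sigma}(\Omega)$ for every $\sigma<3/2$.*

*Proof.* We may assume $\sigma>1$. Fix a chart that flattens the boundary, and a tangential coordinate $x_i$ with unit vector $\mathrm e_i$. Let $V$ be the vector field $\partial_i$, multiplied by a cut-off that equals one near the center of the chart. Let $\Phi_t$ be the flow of $V$ at time $\eta(t)$, where $\eta$ is smooth and $1$-periodic with $\eta(t)=t$ near $0$. Each $\Phi_t$ is a diffeomorphism of $\bar\Omega$.

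We have $y\circ\Phi_t=S_{L(t)}(b(t))$, where
$$\langle L(t)v,w\rangle=(v\circ\Phi_t^{-1},w\circ\Phi_t^{-1})_{H^1(\Omega)},\qquad \langle b(t),w\rangle=\int_\Omega f\,(w\circ\Phi_t^{-1})\,dx .$$
The operators $L(t)$ depend smoothly on $t$ and lie in a common set $\mathcal L_\Lambda$. Since $V$ is tangent to $\partial\Omega$,
$$\frac d{dt}\langle b(t),w\rangle=\eta'(t)\int_\Omega\operatorname{div}(fV)\,(w\circ\Phi_t^{-1})\,dx .$$
The derivative of this expression is bounded by $C\|f\|_{H^1}\|w\|$, so $b\in H^2(\mathbb T,H^1(\Omega)^*)$. By Theorem 4.3, the map $t\mapsto y\circ\Phi_t$ lies in $H^\sigma(\mathbb T,H^1(\Omega))$.

Let $g$ be the trace of $y$ in the chart, multiplied by a smooth cut-off supported near the center. It follows that $t\mapsto g(\cdot+t\mathrm e_i)$ is of class $H^\sigma$ near $t=0$, with values in $H^{1/2}(\mathbb R^{d-1})$. The norms of its second differences do not depend on $t$. The computation in (4.1) therefore gives
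$$\int_{\mathbb R^{d-1}}|\zeta_i|^{2\sigma}(1+|\zeta|)\,|\hat g(\zeta)|^2\,d\zeta<\infty .$$
Varying $i$ and the chart, we find $y|_{\partial\Omega}\in H^{\sigma+1/2}(\partial\Omega)$. Since $-\Delta y+y=f\in H^{\sigma-1}(\Omega)$, regularity for the Dirichlet problem [14, Chap. 2] gives $y\in H^{1+\sigma}(\Omega)$. □

The model singularity $\operatorname{Re}(x_1+\mathrm ix_2)^{3/2}$ of the Signorini problem does not lie in $H^{5/2}$ near the origin.

## 5. Regularity of the stochastic obstacle problem

### 5.1. Random data

Let $L_\xi\in\mathcal L_\Lambda$, $b_\xi\in Y^*$ and $\varphi_\xi\in Y$, with $\Lambda$ independent of $\xi$. The variational inequality on the set $K+\varphi_\xi$ has the solution

$$\mathbf y(\xi)=\varphi_\xi+S_{L_\xi}(b_\xi-L_\xi\varphi_\xi). \tag{5.1}$$

For $K=K_\psi$, this is (VI$_\xi$) with $\psi_\xi=\psi+\varphi_\xi$. We write $\mathbf b$ and $\boldsymbol\varphi$ for the maps $\xi\mapsto b_\xi$ and $\xi\mapsto\varphi_\xi$.

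### 5.2. Finitely many parameters

**Theorem 5.1.** *Let $\Xi=(0,1)^s$ and $1<\sigma<3/2$. Let $\xi\mapsto L_\xi\in\mathcal L_\Lambda$ be of class $C^2$ on a neighborhood of $\bar\Xi$. If $\mathbf b\in H^\sigma(\Xi,Y^*)$ and $\boldsymbol\varphi\in H^\sigma(\Xi,Y)$, then*
$$\|\mathbf y\|_{H^\sigma(\Xi,Y)}\le C\big(\|\mathbf b\|_{H^\sigma(\Xi,Y^*)}+\|\boldsymbol\varphi\|_{H^\sigma(\Xi,Y)}+\operatorname{dist}(0,K)\big),$$
*where $C$ is independent of $\mathbf b$, $\boldsymbol\varphi$ and $K$.*

*Proof.* Multiplication by $L_\xi$ is bounded on $L^2$ and on $H^2$, hence on $H^\sigma$. By (5.1), we may therefore assume $\boldsymbol\varphi=0$.

Extend $\mathbf b$, with comparable $H^\sigma$ norm, to a function that is $2$-periodic in each variable. Choose a smooth $2$-periodic function $\eta$ with $\eta(t)=t$ on $[0,1]$ and with values in a small neighborhood of $[0,1]$. Then $L_{(\eta(\xi_1),\dots,\eta(\xi_s))}$ is a periodic $C^2$ ext, $\mathcal L_\Lambda$-valued extension of $L_\xi$.

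After rescaling, apply Theorem 4.3 on almost every line parallel to the $i$-th axis. Square the estimate, integrate over the remaining variables and sum over $i$. Since $\sum_i|j_i|^{2\sigma}\simeq|j|^{2\sigma}$ for $j\in\mathbb Z^s$, this bounds the $H^\sigma$ seminorm of the periodic solution. Lemma 2.2 bounds its $L^2$ norm. Restriction to $\Xi$ completes the proof. □

### 5.3. Gaussian parameters

Let $\Xi$ be a separable Banach space with a centered Gaussian measure, and let $X$ be a separable Hilbert space. Every $f\in L^2(\Xi,X)$ has an orthogonal polynomial chaos expansion $f=\sum_{k\ge0}f_k$, where $f_k$ has degree $k$. Set
$$[f]_\sigma^2:=\sum_{k\ge1}k^\sigma\|f_k\|^2_{L^2(\Xi,X)} .$$
For $\sigma=1$, this is the squared $L^2$ norm of the Malliavin derivative.

We use the rotation argument of Maurey and Pisier [18]. Let $\xi'$ be an independent copy of $\xi$, and put
$$\xi_t:=\cos(2\pi t)\,\xi+\sin(2\pi t)\,\xi',\qquad f^{\rm rot}(t):=f(\xi_t).$$

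**Lemma 5.2.** *For $f\in L^2(\Xi,X)$ and $1\le\sigma\le2$,*
$$[f]_\sigma^2\le\mathbb E\,|f^{\rm rot}|_\sigma^2\le3\,[f]_\sigma^2 .$$

*Proof.* Rotation invariance and Mehler's formula [4] give
$$\mathbb E\,(f(\xi_t),f(\xi_{t'}))_X=\sum_k\cos^k\big(2\pi(t-t')\big)\|f_k\|_{L^2}^2 .$$
The $j$-th Fourier coefficient of $\cos^k(2\pi t)$ is the probability that a sum $Z_k$ of $k$ independent random signs equals $j$. Hence
$$\mathbb E\,|f^{\rm rot}|_\sigma^2=\sum_k\mathbb E|Z_k|^{2\sigma}\,\|f_k\|_{L^2}^2 .$$
Since $\mathbb EZ_k^2=k$ and $\mathbb EZ_k^4\le3k^2$, Jensen's inequality gives $k^\sigma\le\mathbb E|Z_k|^{2\sigma}\le3k^\sigma$. □

**Theorem 5.3.** *Let $\Xi$ carry a centered Gaussian measure as above, let $\mathbf y$ be given by (5.1), and let $1<\sigma<3/2$.*

1. *If $L_\xi=L\in\mathcal L_\Lambda$ is deterministic and $\mathbf b$, $\boldsymbol\varphi$ are square integrable, then*
$$[\mathbf y]_\sigma\le C\big([\mathbf b]_\sigma+[\boldsymbol\varphi]_\sigma\big),$$
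*where $C$ depends only on $\sigma$ and $\Lambda$.*
2. *Suppose that $L_\xi\in\mathcal L_\Lambda$, $b_\xi$ and $\varphi_\xi$ are twice continuously Fréchet differentiable in $\xi$, with derivatives bounded by a polynomial in $\|\xi\|_\Xi$. Then $[\mathbf y]_\sigma<\infty$.*

*Proof.* In part 1, we may assume that the right side is finite. By Lemma 5.2, $(\mathbf b-L\boldsymbol\varphi)^{\rm rot}$ lies in $H^\sigma(\mathbb T,Y^*)$ almost surely. Apply Theorem 4.3 with $M=0$, square, take expectations, and use (5.1) and Lemma 5.2.

In part 2, the $C^2(\mathbb T)$ norms of the data along $t\mapsto\xi_t$ are bounded by a polynomial in $\|\xi\|_\Xi+\|\xi'\|_\Xi$. By Lemma 2.2 and Theorem 4.3, the same is true of $|\mathbf y^{\rm rot}|_\sigma$. A Gaussian measure has finite moments of all orders, so Lemma 5.2 gives the claim. □

**Example 5.4.** Take $Y=H_0^1(\Omega)$, $L=-\Delta$, $K=\{v\ge0\}$ and $w=L^{-1}1$. A constant load $\theta\in\mathbb R$ has the solution $\theta^+w$.

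On $\Xi=(0,1)^s$, choose $\theta=\xi_1-\frac12$. Then $\partial_{\xi_1}\mathbf y$ has a jump, so $\mathbf y\notin H^{3/2}(\Xi,Y)$.

For a standard normal variable $\theta=\xi$, the function $\mathbf y^{\rm rot}$ is almost surely a nonzero multiple of a translate of $\cos(2\pi t)^+w$. Hence $[\mathbf y]_{3/2}=\infty$ by Lemma 5.2. Thus Theorems 4.3, 5.1 and 5.3 all fail for $\sigma=3/2$.

## 6. Approximation rates and their optimality

### 6.1. Upper bounds

For $f\in L^2(\Xi,X)$, define
$$\mathcal E_r(f):=\inf_{\dim V\le r}\Big(\int_\Xi\operatorname{dist}(f(\xi),V)^2\,dP(\xi)\Big)^{1/2},$$
where $V$ ranges over subspaces of $X$. On $(0,1)^s$, $P$ is the uniform distribution. The number $\mathcal E_r(f)$ is the smallest error of a separated representation $\sum_{i\le r}\alpha_i(\xi)v_i$.

**Corollary 6.1.**

1. *Under the assumptions of Theorem 5.1, $\mathcal E_r(\mathbf y)\le Cr^{-\sigma/s}\|\mathbf y\|_{H^\sigma(\Xi,Y)}$ for $r\ge1$.*
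2. *In either case of Theorem 5.3,*
$$\Big\|\mathbf y-\sum_{k\le n}\mathbf y_k\Big\|_{L^2(\Xi,Y)}\le n^{-\sigma/2}\,[\mathbf y]_\sigma\quad\text{for }n\ge1 .$$
*In the Gaussian case of Example 5.4, this error is not $O(n^{-\gamma})$ for any $\gamma>3/4$.*

*Proof.* For part 1, truncate the Fourier series of a periodic extension of $\mathbf y$ to $|j|_\infty\le n$. The rank is at most $(2n+1)^s$, and the error is at most $C(n+1)^{-\sigma}\|\mathbf y\|_{H^\sigma}$.

The bound in part 2 follows from the definition of $[\cdot]_\sigma$. A rate $\gamma>3/4$ would imply $[\mathbf y]_{3/2}<\infty$ by summation over dyadic blocks of degrees. □

**Remark 6.2.** Suppose that the load in (P) is $b_\xi+\iota u$ with $\iota\in\mathcal L(U,Y^*)$.

1. The bounds above are uniform for $u$ in bounded sets. For a quadratic tracking functional with square integrable target, these approximations therefore give the objective value with the same order of accuracy. This is the type of error bound required in [13, (2.3)].
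2. The regularity does not carry over to the adjoint state of [13, Thm. 5.8]. In Example 5.4 with $J(y)=\int_\Omega y\,dx$, that adjoint state jumps from $0$ to $w$ at $\theta=0$.

### 6.2. Lower bounds for the rank

The solution in Example 5.4 has rank one, so the optimality of the rank estimate needs another argument. We use families of translates, as is customary for transport problems [16].

**Lemma 6.3.** *Let $s\le d$ and $\Xi=(0,1)^s$. Let $g$ be one of the functions $(1-|x|^2)^+$ and $\nabla\big[((1-|x|^2)^+)^2\big]$ on $\mathbb R^d$. Then the $L^2$-valued map $\mathbf g(\xi):=g(\cdot-(\xi,0))$ satisfies $\mathcal E_r(\mathbf g)\ge c\,r^{-3/(2s)}$ for all $r\ge1$, with some $c>0$.*

*Proof.* The Fourier transform of $((1-|x|^2)^+)^\nu$ is a nonzero multiple of $|\zeta|^{-d/2-\nu}J_{d/2+\nu}(|\zeta|)$. The Bessel functions satisfy
$$J_\mu(t)=\sqrt{2/(\pi t)}\,\cos(t-\mu\pi/2-\pi/4)+O(t^{-3/2});$$
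see [21, Chap. IV] for both facts. Let $A:=\{\rho\le|\zeta|\le2\rho\}$. In both cases we obtain, for large $\rho$,
$$\sup_A|\hat g|^2\le C\rho^{-d-3},\qquad \int_A|\hat g|^2\,d\zeta\ge c\rho^{-3}.$$

Let $\Pi$ be the Fourier projection onto $A$, and write $\zeta=(\zeta',\zeta'')\in\mathbb R^s\times\mathbb R^{d-s}$. For a unit vector $w\in L^2$, Plancherel's theorem in $\xi$ and the Cauchy–Schwarz inequality in $\zeta''$ give
$$\int_{\mathbb R^s}|(\Pi\mathbf g(\xi),w)|^2\,d\xi\le C\sup_{\zeta'}\int1_A|\hat g|^2\,d\zeta''\le C\rho^{-s-3}.$$
For $s=d$, the integration in $\zeta''$ is absent.

Let $\dim V\le r$, and apply this estimate to an orthonormal basis of $\Pi V$. We obtain
$$\int_\Xi\operatorname{dist}(\mathbf g,V)^2\,d\xi\ge\int_\Xi\operatorname{dist}(\Pi\mathbf g,\Pi V)^2\,d\xi\ge c\rho^{-3}-Cr\rho^{-s-3}.$$
Choose $\rho$ to be a sufficiently large multiple of $r^{1/s}$. □

**Theorem 6.4.** *Let $Y=H_0^1(\Omega)$, $L=-\Delta$, $K=\{v\ge0\}$, $\boldsymbol\varphi=0$ and $\Xi=(0,1)^s$.*

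1. *Let $s\le d$, $\Omega=(-2,3)^d$ and $b_\xi(x)=4d-4(d+2)|x-(\xi,0)|^2$. Then*
$$\mathcal E_r(\mathbf y)\ge c\,r^{-3/(2s)}\quad\text{for all }r\ge1 .$$
2. *For all $s,d\ge1$, there are a bounded open set $\Omega\subset\mathbb R^d$, with infinitely many components, and a quadratic polynomial $\xi\mapsto b_\xi\in H^{-1}(\Omega)$ such that*
$$\mathcal E_r(\mathbf y)\ge c\,\frac{r^{-3/(2s)}}{\log r}\quad\text{for all }r\ge2 .$$

*In both parts, $c>0$ is independent of $r$.*

*Proof.* 1. Let $y(x)=((1-|x-(\xi,0)|^2)^+)^2$. This function is of class $C^1$ and has compact support in $\Omega$. It satisfies $-\Delta y=b_\xi$ on $\{y>0\}$, and $b_\xi\le-8$ elsewhere. Hence $y=\mathbf y(\xi)$. The gradient maps $Y$ linearly and nonexpansively into $L^2(\mathbb R^d)^d$, so Lemma 6.3 gives the claim.

2. Let $\Omega$ be a bounded union of countably many balls with disjoint closures. Let $w_j\ge0$ solve $-\Delta w_j=1$ on the $j$-th ball with zero boundary values. Extend it by zero and normalize it in $Y$. The $w_j$ are orthonormal, and $Lw_j\ge0$ in $Y^*$. Therefore
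$$S_L\Big(L\sum_j\theta_jw_j\Big)=\sum_j\theta_j^+w_j\quad\text{for all }\theta\in\ell^2 .$$

For each $l\ge1$, partition $(-1,2)^s$ into finitely many cubes $T_{l,i}$ with centers $x_{l,i}$. Index the balls by the pairs $(l,i)$, and set
$$\theta_{l,i}(\xi):=l^{-1}|T_{l,i}|^{1/2}\big(1-|x_{l,i}-\xi|^2\big),\qquad b_\xi:=L\sum_{l,i}\theta_{l,i}(\xi)\,w_{l,i}.$$
Since $\sum_ll^{-2}<\infty$, this is a quadratic polynomial with coefficients in $H^{-1}(\Omega)$.

The $l$-th block of $\theta(\xi)^+$ corresponds, under a linear isometry, to $l^{-1}$ times the piecewise constant interpolant of $(1-|\cdot-\xi|^2)^+\in L^2(\mathbb R^s)$. Let $c$ be the constant of Lemma 6.3 for this family. Choose the $l$-th partition so fine that the $L^2$ interpolation error is at most $\frac c2\,2^{-3l/(2s)}$ for all $\xi\in\Xi$. Projecting onto the $l$-th block gives
$$\mathcal E_{2^l}(\mathbf y)\ge\frac c{2l}\,2^{-3l/(2s)}.$$
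The assertion follows because $\mathcal E_r$ is nonincreasing in $r$. □
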